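# TaperShift: Secret Bandwidth Limits for Model Privacy under a Convergence Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the secret bandwidth that a model shift scheme needs to hide sparse federated updates while passing an eavesdropper's convergence test. The test has a tolerance $\varepsilon$ for disagreement among the agents. For the best performing ModShift design, this tolerance is of order $\sqrt d$ in dimension $d$. We give a tapered shift that meets any tolerance $\varepsilon\in(0,1]$ and hides every $s$-sparse update perfectly by shifting $O(s\varepsilon^{-2}e^{\kappa/\varepsilon})$ coordinates. Here $\kappa=1.325486\ldots$ is twice the Laplace limit. A converse for nonlinear, randomized and agent-dependent shifts shows that, with at least $\max\{3,\sqrt{\kappa/\varepsilon}\}$ agents, its bandwidth is optimal up to a factor polynomial in $1/\varepsilon$. With many agents, sublinear bandwidth therefore has a sharp threshold at $\varepsilon=\kappa/\ln(d/s)$.

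## I. Introduction

An eavesdropper (Eve) who hears all uplinks of a federated learning system [1] can add up the updates just as the server (Bob) does. Protection of the model when a single link is tapped is studied in [2]. In ModShift [3], all links are tapped, and each agent adds a multiple of the all-ones vector $\mathbf 1$ to its update. The multiple is sent to Bob in secret and is chosen to make Eve's Fisher Information Matrix (FIM) singular. MaxModShift [4] allows another fixed direction and maximizes the shift under a power constraint. Neither design comes with a converse.

A **convergence test** is also proposed in [3]: Eve's step should be small whenever Bob's is. A common linear shift passes this test, but hides only one direction. In contrast, the Max scheme of [3] adapts to the largest coordinate of each update, but its guarantee contains a heterogeneity term with coefficient $\sqrt d$. Moreover, no shift along $\mathbf 1$ protects a sparse update from a noiseless Eve, since the median of the received entries is the secret scalar. We ask how small the heterogeneity coefficient can be when **all** sparse updates are hidden and the secret channel is narrow.

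A related difficulty is known in gradient compression, where top-$s$ selection does not commute with averaging. In [5], a bound on the discrepancy is assumed. In [6], and in selective encryption [7], the agents agree on one index set. In our setting, as in [3], each agent chooses its shift without seeing the other updates.

Our approach comes from the theory of quasilinear maps between Banach spaces (see, *e.g.*, [8]). The taper is a Kalton–Peck map [9], and Lemma 1 is their duality estimate with the constant optimized. That such maps on Hilbert space depart from linearity only logarithmically goes back to Enflo, Lindenstrauss and Pisier [10]. A direct doubling argument in that spirit loses $(1+\sqrt2)\varepsilon$ each time the support doubles, which corresponds to an exponent of only about $0.29/\varepsilon$. Our main new step is a family of updates that attains the exact rate $\kappa/\varepsilon$. The scalar maximization defining $\kappa$ also occurs in the study of entanglement rates [11].

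Our contributions are as follows.

1. A scheme, TaperShift, hides every $s$-sparse update and reduces the coefficient $\sqrt d$ to any prescribed $\varepsilon$, with no loss of accuracy for Bob (Proposition 1).
2. A converse is proved for all shift schemes with at least three agents (Proposition 2). With enough agents, the optimal bandwidth is $N\ln(ed/N)$ for $N=\min\{d,se^{\kappa/\varepsilon}\}$, up to a factor polynomial in $1/\varepsilon$ (Proposition 3).
3. Below the resulting threshold, $\Omega(d)$ secret bits are shown to be necessary for deterministic encoders even if Bob may use any receiver (Proposition 4).

## II. System Model

There are $K\ge3$ agents with weights $p_k>0$ that sum to one. We fix one round. Agent $k$ holds an update $\delta_k\in\mathbb R^d$ and transmits
$$T_k(\delta_k)=\delta_k+c_k(\delta_k),$$
which Bob and Eve receive in additive white Gaussian noise. Bob learns the shift $c_k(\delta_k)$ over a secret channel and subtracts it.

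**Assumption 1.** The shift is a measurable function of the agent's own update and of a random seed that is independent of the updates. It has a finite second moment over the seed. The seed may be shared by Bob and all agents, is hidden from Eve, and is free of charge.

**Assumption 2.** The secret message consists of $b$ bits and $r$ real scalars. The bits select one of $2^b$ subspaces of dimension at most $r$, and the scalars are the coordinates of the shift in that subspace. The list of subspaces may depend on the agent and the seed. The *secret bandwidth* is $B=r+b$.

The schemes of [3], [4] have $r=1$ and $b=0$.

Let $A\ge1$ and $0\le\varepsilon\le1$. A scheme *passes the $(A,\varepsilon)$ test* if, for all $\delta_1,\dots,\delta_K$,
$$\Big(\mathbb E_{\rm seed}\Big\|\sum_kp_kT_k(\delta_k)\Big\|^2\Big)^{1/2}\le A\Big\|\sum_kp_k\delta_k\Big\|+\varepsilon\sum_kp_k\|\delta_k\|.\tag{1}$$
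This is the form of the guarantee in [3, Prop. 3]. Eve's noiseless step is at most $A+\varepsilon\alpha$ times Bob's, where $\alpha=\sum_kp_k\|\delta_k\|/\|\sum_kp_k\delta_k\|$. For the Max scheme, [3] proves (1) with $A=1$ and with $\sqrt d$ in place of $\varepsilon$.

Let $1\le s\le d$ be an integer. A vector is $s$-sparse if it has at most $s$ nonzero entries. A scheme is *$s$-private* if, for each $k$, the law of $T_k(\delta)$ is the same for all $s$-sparse $\delta$. We wish to solve
$$\mathcal P:\quad B^*=\min\{B:\ \text{the scheme is $s$-private and passes the $(A,\varepsilon)$ test}\}.$$

The answer involves the constant
$$\kappa=\max_{q\ge1}h(q),\qquad h(q)=\frac{2\sqrt q\,\ln q}{1+q}.$$
Since $h(e^{2t})=2t/\cosh t$, the constant $\kappa$ is twice the Laplace limit. The maximum is attained at $q^*\approx11.016$. For $K$ agents, define
$$\kappa_K=\max\{h(K_2/K_1):\ K_1,K_2\in\mathbb N,\ K_1+K_2\le K,\ 2\le K_2/K_1\le12\}.$$
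Then $\kappa_3\approx0.654$, and $\kappa_{12}=h(11)$ is already within $10^{-6}$ of $\kappa$.

Throughout, $c$ and $C$ denote positive absolute constants. The function $h$ is smooth with $h'(q^*)=0$, and some admissible ratio lies within $O(1/K)$ of $q^*$. Hence
$$0\le\kappa-\kappa_K\le C/K^2.\tag{2}$$
Finally, let $\psi(N)=N\ln(ed/N)$. On $(0,d]$, $\psi(N)$ is increasing and $\psi(N)/N$ is decreasing.

## III. Proposed Scheme: TaperShift

We remove the large coordinates, keep the small ones, and interpolate on a logarithmic scale. Let $\varepsilon>0$ and $L=1+\kappa/\varepsilon$. For $x_i\ne0$, put
$$u_i=\ln\frac{\varepsilon^2\|x\|^2}{s\,x_i^2},\qquad Q(x)_i=x_i\min\Big\{1,\frac{\max\{u_i,0\}}{L}\Big\},$$
and put $Q(x)_i=0$ if $x_i=0$. Every agent transmits $T(\delta)$, which is $Q(\delta)$ with zeros placed at the $s$ coordinates where $|\delta_i|$ is largest. Ties are broken by index.

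**Lemma 1.** For all $x,y\in\mathbb R^d$,
$$|\langle Q(x),y\rangle-\langle x,Q(y)\rangle|\le\frac\kappa L\|x\|\|y\|.$$

*Proof.* By homogeneity, take $\|x\|=\|y\|=1$. The multiplier in $Q$ is $1/L$-Lipschitz in $u_i$. By the definition of $\kappa$, the left side is therefore at most
$$\frac1L\sum_{i:\,x_iy_i\ne0}|x_iy_i|\,\Big|\ln\frac{x_i^2}{y_i^2}\Big|\le\frac1L\sum_i\frac\kappa2(x_i^2+y_i^2)=\frac\kappa L.\qquad\blacksquare$$

**Proposition 1.** TaperShift passes the $(1,\varepsilon)$ test for any number of agents, and $T(\delta)=0$ for every $s$-sparse $\delta$. It satisfies Assumption 2 with
$$r=\min\{d,\lfloor s\varepsilon^{-2}e^{1+\kappa/\varepsilon}\rfloor\},\qquad B\le4\psi(r).$$

*Proof.* The claim about sparse updates is immediate. We have $|x_i|=\varepsilon\|x\|e^{-u_i/2}/\sqrt s$ and $ue^{-u/2}\le1$, so $|Q(x)_i|\le\varepsilon\|x\|/(L\sqrt s)$. Thus $\|T(x)-Q(x)\|\le\varepsilon\|x\|/L$. For any unit vector $y$, Lemma 1 gives
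$$\Big\langle\sum_kp_kT(\delta_k),y\Big\rangle\le\Big\langle\sum_kp_k\delta_k,Q(y)\Big\rangle+\frac{\kappa+\varepsilon}{L}\sum_kp_k\|\delta_k\|.$$
Since $\|Q(y)\|\le1$ and $(\kappa+\varepsilon)/L=\varepsilon$, (1) follows.

A coordinate is shifted only if it is among the $s$ largest or has $u_i<L$. The latter condition means $x_i^2>\varepsilon^2e^{-L}\|x\|^2/s$, which holds for at most $s\varepsilon^{-2}e^L$ coordinates. One of these two sets contains the other, so the shift is $r$-sparse. Naming a set of $r$ coordinates takes $b=\lceil\log_2\binom dr\rceil\le3\psi(r)$ bits. $\blacksquare$

We observe that $\|T(\delta)\|\le\|\delta\|$, so no extra uplink power is used. Near almost every $\delta$, the map $T$ is differentiable and $s$ of its coordinates vanish. Eve's FIM therefore has nullity at least $s$ there.

When all updates are sparse, Eve's entire transcript is channel noise. This happens, for example, in linear regression with an unknown set of $s$ active features.

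## IV. Limits on Shift Design

The converse needs less than privacy. For $0<\rho\le1$, we only ask that
$$\mathbb E_{\rm seed}\langle T_k(\delta)-T_k(0),\delta\rangle\le(1-\rho)\|\delta\|^2\quad\text{for all $k$ and all $s$-sparse }\delta.\tag{3}$$
An $s$-private scheme satisfies (3) with $\rho=1$. So does the Max scheme, with $s=1$.

We shall follow the best linear approximation of the scheme on random updates with about $N$ nonzero entries. At $N=s$, (3) keeps its normalized trace away from one. When $N$ is too large for the secret channel, that trace is close to one. The test limits how quickly the approximation can change in between.

### A. Reduction to one map

Let $\mathcal H$ be the Hilbert space of square integrable $\mathbb R^d$-valued functions of the seed. It contains $\mathbb R^d$ as the constants. Define $\mathcal H$-valued maps
$$S_k(v)=p_k\big(T_k(v/p_k)-T_k(0)\big),\qquad F(v)=\frac1{2K}\sum_k\big(S_k(v)-S_k(-v)\big).$$
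Applying (1) to zero updates gives $\sum_kp_kT_k(0)=0$. Hence
$$\Big\|\sum_kS_k(v_k)\Big\|\le A\Big\|\sum_kv_k\Big\|+\varepsilon\sum_k\|v_k\|.\tag{4}$$
In particular, $\|S_k(v)\|\le(A+1)\|v\|$, so all expectations below exist.

The map $F$ is odd. Averaging (4) over cyclic assignments of vectors to agents, and over a common sign, gives
$$\Big\|\sum_kF(v_k)\Big\|\le\varepsilon\sum_k\|v_k\|\quad\text{whenever }\sum_kv_k=0.\tag{5}$$
This holds for any list of at most $K$ vectors, because $F(0)=0$. If $v'$ and $v''$ have disjoint supports, it follows that
$$\|F(v'+v'')-F(v')-F(v'')\|\le3\varepsilon\|v'+v''\|.\tag{6}$$

From now on, expectations are over auxiliary random updates, independent of the seed, and $\|G\|_2=(\mathbb E\|G\|^2)^{1/2}$. For a linear map $M:\mathbb R^d\to\mathcal H$, put
$$|M|^2=\frac1d\sum_i\|Me_i\|^2,\qquad\operatorname{tr}M=\frac1d\sum_i\langle Me_i,e_i\rangle,$$
so that $|\operatorname{tr}M|\le|M|$.

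Let $V$ have i.i.d. symmetric coordinates of positive variance. The regression of an $\mathcal H$-valued variable $G$ on $V$ is the linear map given by $R(G|V)e_i=\mathbb E[GV_i]/\mathbb E[V_i^2]$. By Bessel's inequality,
$$|R(G|V)|\,\|V\|_2\le\|G\|_2.\tag{7}$$
We write $M(V)=R(F(V)|V)$. Then $\operatorname{tr}M(V)=\mathbb E\langle F(V),V\rangle/\|V\|_2^2$.

For real $N\in(0,d]$, let $V_{N,a}$ have i.i.d. coordinates equal to $a$ or $-a$ with probability $N/(2d)$ each, and zero otherwise.

### B. Hard updates

Fix a ratio $q=K_2/K_1$ attaining $\kappa_K$, and let $\theta=1/(1+q)$. Fix $a>0$ and an integer $J$ such that
$$J\ge3,\qquad N=sq^{2J-1}\le d/2.\tag{8}$$
Set $a_j=aq^{-j}$. A *window* is a sequence $\tau_j\in[0,1]$ that vanishes outside $\{0,\dots,J-1\}$.

Given a window, we generate $K_1+K_2$ vectors by doing the following independently at each coordinate $i$.

- Draw label $j$ with probability $\pi_j=\tau_jsq^{2j}/(\theta d)$. These probabilities sum to at most $2N/d\le1$. If no label is drawn, all entries are zero.
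- Draw a uniform sign $\xi_i$ and a uniform set of $K_1$ of the vectors. Give these vectors the entry $\xi_ia_j$, and give the other $K_2$ the entry $-\xi_ia_{j+1}$.

The vectors sum to zero. The point of the construction is that the small magnitude of one label equals the large magnitude of the next, so a single agent cannot tell the two apart.

Let $X$ be the first vector, and let $X^{[j]}$ retain only its entries of magnitude $a_j$. Direct computation gives
$$\|X^{[j]}\|_2^2=sa^2(\tau_j+\tau_{j-1}/q),\qquad\|X\|_2^2=\frac{sa^2\|\tau\|_1}{1-\theta}.\tag{9}$$
Whenever $\tau_j+\tau_{j-1}>0$, define $U_j^\tau=R(F(X)|X^{[j]})$. Terms with zero coefficient are omitted from the sums below.

**Lemma 2.** For windows $\tau'\le\tau$,
$$\sum_j\tau_j|U_j^\tau-U_{j+1}^\tau|\le\frac{2\varepsilon\ln q}{\kappa_K}\|\tau\|_1,\tag{10}$$
$$\sum_j(\tau'_j+\tau'_{j-1})|U_j^\tau-U_j^{\tau'}|^2\le C\varepsilon^2\|\tau\|_1,\tag{11}$$
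$$|U_j^\tau-M(X^{[j]})|\le3\varepsilon\|X\|_2/\|X^{[j]}\|_2.\tag{12}$$

*Proof.* Since $F$ is odd and $X$ is symmetric,
$$\mathbb E[F(X)\mid X_i=\pm a_j]=\pm a_jU_j^\tau e_i.\tag{13}$$
Conditioning also on the other random choices at coordinate $i$ does not change this mean.

Let $H$ be the conditional mean of $F(X)$ given all labels and signs. All $K_1+K_2$ vectors have the same conditional law. By (5) and Jensen's inequality, $\|H\|_2\le\varepsilon\|X\|_2$.

The variables $\chi_{ij}=\xi_i\,\mathbb 1\{i\text{ has label }j\}$ are orthogonal, with $\mathbb E\chi_{ij}^2=\pi_j$. By (13) and the identity $(1-\theta)a_{j+1}=\theta a_j$,
$$\mathbb E[H\chi_{ij}]=\mathbb E[F(X)\chi_{ij}]=\pi_j\theta a_j(U_j^\tau-U_{j+1}^\tau)e_i.$$
Bessel's inequality and (9) now give
$$sa^2\theta\sum_j\tau_j|U_j^\tau-U_{j+1}^\tau|^2\le\varepsilon^2\frac{sa^2\|\tau\|_1}{1-\theta}.$$
The Cauchy–Schwarz inequality yields (10), because $1/\sqrt{\theta(1-\theta)}=2\ln q/\kappa_K$.

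For (11), keep each coordinate of $X$ with label $j$ independently with probability $\tau'_j/\tau_j$. Call the kept part $X'$ and the rest $X''$. Then $X'$ has the law associated with $\tau'$. Put $G=F(X)-F(X')-F(X'')$, so that $\|G\|_2\le3\varepsilon\|X\|_2$ by (6).

By (13), $R(F(X)|X'^{[j]})=U_j^\tau$. Also $R(F(X'')|X'^{[j]})=0$, since $(X',X'')$ and $(-X',X'')$ have the same law. Hence $R(G|X'^{[j]})=U_j^\tau-U_j^{\tau'}$. The variables $X_i'^{[j]}$ are orthogonal over all pairs $(i,j)$, so
$$\sum_j\|X'^{[j]}\|_2^2\,|U_j^\tau-U_j^{\tau'}|^2\le9\varepsilon^2\|X\|_2^2.$$
With (9) and $q\le12$, this is (11).

For (12), take $G=F(X)-F(X^{[j]})-F(X-X^{[j]})$. The same sign symmetry gives $R(G|X^{[j]})=U_j^\tau-M(X^{[j]})$, and we apply (6) and (7). $\blacksquare$

For a single long window, the error in (12) is of order $\varepsilon\sqrt J$. Our next task is to reduce it by joining windows of different lengths.

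**Lemma 3.** Under (8),
$$|M(V_{s,a})-M(V_{N,a_J})|\le\varepsilon\Big(\frac{\ln(N/s)}{\kappa_K}+C\ln J\Big).$$

*Proof.* Choose nodes $0=n_0<\dots<n_m=J-1$ with successive gaps
$$2,4,\dots,2^u,\ g_0,\ 2^u,\dots,4,2.$$
Here $u\ge0$ is the largest integer that leaves a middle gap $g_0\ge2^{u+1}$; for $u=0$ there is only the middle gap. Maximality gives $g_0<2^{u+3}$. Thus $m\le C\ln J$, adjacent gaps differ by a factor of at most $8$, and the end gaps are at most $8$.

Define windows $\tau^0,\dots,\tau^m$ as follows. On a gap of length $g=n_{l+1}-n_l$, set
$$\tau^l_{n_l+i}=\cos^2\frac{\pi i}{2g},\qquad\tau^{l+1}_{n_l+i}=\sin^2\frac{\pi i}{2g},\qquad0\le i\le g.$$
All other values are zero. These windows sum to one on $\{0,\dots,J-1\}$.

Write $U_j^l=U_j^{\tau^l}$. By (10), the map
$$D=\sum_l\sum_j\tau_j^l(U_j^l-U_{j+1}^l)$$
satisfies $|D|\le2\varepsilon J\ln q/\kappa_K$. Summation by parts gives
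$$D=U_0^0-U_J^m+\sum_{l=0}^{m-1}E_l,\qquad E_l=\sum_{j=n_l+1}^{n_{l+1}}\beta_j(U_j^{l+1}-U_j^l),\tag{14}$$
where $\beta_j=\tau_j^{l+1}-\tau_{j-1}^{l+1}$.

Fix $l$, and let $g=n_{l+1}-n_l$ and $\tau'=\min\{\tau^l,\tau^{l+1}\}$. For $j=n_l+i$ with $1\le i\le g$, put $i'=\min\{i,g+1-i\}$. Then
$$\beta_j=\sin\frac{\pi}{2g}\,\sin\frac{\pi(2i-1)}{2g}\le\frac{5i'}{g^2},\qquad\tau'_j+\tau'_{j-1}\ge\Big(\frac{i'}{2g}\Big)^2.$$
The second bound uses $g\ge2$ and $\sin(\pi x/2)\ge x$ on $[0,1]$. It follows that $\sum_j\beta_j^2/(\tau'_j+\tau'_{j-1})\le100/g$.

Both $\tau^l$ and $\tau^{l+1}$ have sum at most $9g$. We compare each of them with $\tau'$ using (11) and apply the Cauchy–Schwarz inequality. This gives
$$|E_l|\le2\sqrt{100/g}\,\sqrt{9C\varepsilon^2g}=O(\varepsilon).$$

For the window $\tau^0$, the vector $X^{[0]}$ has the law of $V_{s,a}$. For $\tau^m$, the vector $X^{[J]}$ has the law of $V_{N,a_J}$. Both windows have sum at most $8$. By (9) and (12), $U_0^0$ and $U_J^m$ are within $C\varepsilon$ of $M(V_{s,a})$ and $M(V_{N,a_J})$, respectively. We substitute these bounds in (14) and use $2J\ln q=\ln(N/s)+\ln q$. $\blacksquare$

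### C. Sparse and dense updates

**Lemma 4.** If (3) holds, then $\operatorname{tr}M(V_{s,a})\le1-\rho+7\varepsilon$. If $F$ vanishes on all $s$-sparse vectors, then $|M(V_{s,a})|\le7\varepsilon$.

*Proof.* Let $n$ be the support size of $V=V_{s,a}$. Split $V$ in index order into $\lceil n/s\rceil$ disjointly supported $s$-sparse vectors $v_l$. Repeated use of (6) gives
$$\Big\|F(V)-\sum_lF(v_l)\Big\|\le3\varepsilon\,\frac ns\,a\sqrt n.$$
Since $n$ is binomial with mean $s$, we have $\mathbb En^3\le s^3+3s^2+s\le5s^3$. The difference above therefore has $L^2$ norm at most $7\varepsilon\|V\|_2$. The second claim follows from (7).

For the first claim, (3) gives $\langle F(v_l),v_l\rangle\le(1-\rho)\|v_l\|^2$. Given the support, the terms $\langle F(v_l),v_{l'}\rangle$ with $l\ne l'$ have mean zero. Summing over $l$ and $l'$ proves the claim. $\blacksquare$

The next bound is a standard subgaussian estimate.

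**Lemma 5.** Let $P_1,\dots,P_{2^b}$ be orthogonal projections of rank at most $r+1$. For every $N\in(0,d]$,
$$\mathbb E\max_j\|P_jV_{N,a}\|^2\le\frac{12a^2(B+1)}{\ln(ed/N)}.$$

*Proof.* Write $V=V_{N,a}$, $\lambda=\ln(ed/N)$ and $u=|t|a$. Then $\mathbb Ee^{tV_1}=1+e^{1-\lambda}(\cosh u-1)$.

If $u\ge\lambda/2$, this is at most $e^u\le e^{2u^2/\lambda}$. Otherwise it is at most $1+\tfrac12u^2e^{1-\lambda/2}\le1+u^2/\lambda$. Hence $\mathbb Ee^{\langle V,x\rangle}\le e^{\nu\|x\|^2/2}$ for all $x$, with $\nu=4a^2/\lambda$.

For an independent standard Gaussian vector $Z$,
$$\mathbb Ee^{\|P_jV\|^2/(4\nu)}=\mathbb Ee^{\langle V,P_jZ\rangle/\sqrt{2\nu}}\le\mathbb Ee^{\|P_jZ\|^2/4}\le2^{(r+1)/2}.$$
Summing over $j$ and applying Jensen's inequality bounds the expected maximum by $4\nu(b+(r+1)/2)\ln2\le3\nu(B+1)$. $\blacksquare$

### D. The optimal bandwidth

We read $1/\varepsilon$ as $\infty$ when $\varepsilon=0$.

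**Proposition 2.** Suppose that a scheme satisfies (3) and passes the $(A,\varepsilon)$ test. With $\ell=\min\{\rho\kappa_K/\varepsilon,\ \ln(d/s)\}$,
$$B+1\ge\frac{c\,\rho^2}{A^2(2+\ell)^{C}}\,\psi(se^\ell).$$

*Proof.* Fix $k$ and the seed. The vector $v-S_k(v)$ equals $-p_k(c_k(v/p_k)-c_k(0))$, so it lies in one of $2^b$ subspaces of dimension at most $r+1$. Its norm in $\mathcal H$ is at most $(A+2)\|v\|$. For $V=V_{N,a_J}$, we apply the Cauchy–Schwarz inequality and then Lemma 5 for each seed. This gives
$$\frac{\mathbb E\langle V-S_k(V),V\rangle}{\|V\|_2^2}\le(A+2)\sqrt{\frac{12(B+1)}{\psi(N)}}.$$
Since $V$ is symmetric, the average of the left side over $k$ is $1-\operatorname{tr}M(V)$. Lemmas 3 and 4 then show that, under (8),
$$\rho\le\varepsilon\Big(\frac{\ln(N/s)}{\kappa_K}+C_1\ln J\Big)+(A+2)\sqrt{\frac{12(B+1)}{\psi(N)}},\tag{15}$$
where $C_1$ is an absolute constant.

Suppose first that $\ell$ exceeds a sufficiently large absolute constant $\ell_0$. Take the largest $J$ with $\ln(N/s)\le\ell-1-2C_1\ln\ell$. Then (8) holds, $J\le\ell$, and $N\ge cse^\ell\ell^{-2C_1}$.

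Since $\varepsilon\le\rho\kappa_K/\ell$ and $\kappa_K<2$, the first term of (15) is at most $\rho(1-1/\ell)$. Therefore
$$B+1\ge\frac{\rho^2\psi(N)}{12(A+2)^2\ell^2}.$$
The claim follows because $\psi(N)/N$ is decreasing.

Now suppose that $\ell\le\ell_0$. Let $W$ equal $V_{s/2,1}$ when that vector is $s$-sparse, and zero otherwise. By Markov's inequality,
$$\|W\|_2^2=\frac s2\Pr\Big[\mathrm{Bin}\Big(d-1,\frac s{2d}\Big)\le s-1\Big]\ge\frac s4.$$
Projections of $W$ are no longer than those of $V_{s/2,1}$. By (3) and Lemma 5,
$$\rho\|W\|_2^2\le\mathbb E\langle W-S_k(W),W\rangle\le(A+2)\|W\|_2\sqrt{\frac{12(B+1)}{\ln(2ed/s)}}.$$
Thus $B+1\ge c\rho^2\psi(s)/A^2$. This suffices, since $\psi(se^\ell)\le e^{\ell_0}\psi(s)$. $\blacksquare$

We can now answer problem $\mathcal P$.

**Proposition 3.** Let $\Lambda=\min\{\kappa/\varepsilon,\ln(d/s)\}$, and define $\Lambda_K$ in the same way with $\kappa_K$ in place of $\kappa$. For every $K\ge3$,
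$$\frac{c\,\psi(se^{\Lambda_K})}{A^2(2+\Lambda)^C}\ \le\ B^*\ \le\ C(2+\Lambda)^2\,\psi(se^\Lambda).$$
If $K^2\ge\Lambda$, the lower bound holds with $\Lambda$ in place of $\Lambda_K$.

*Proof.* A private scheme has $B\ge1$, so Proposition 2 with $\rho=1$ gives the lower bound. If $K^2\ge\Lambda$, then (2) gives $\Lambda_K\ge(\kappa_K/\kappa)\Lambda\ge\Lambda-C$.

For the upper bound, first suppose that $\Lambda=\ln(d/s)$. Sending the whole update in secret and transmitting zero costs $d=\psi(d)$. Otherwise $\varepsilon=\kappa/\Lambda$, and Proposition 1 applies with $r\le2\Lambda^2se^\Lambda$. $\blacksquare$

These results give a threshold. Fix $A$ and $\eta\in(0,1)$, and let $d/s\to\infty$.

- If $\varepsilon\ge(1+\eta)\kappa/\ln(d/s)$, then Proposition 3 gives $B^*=o(d)$.
- If $\varepsilon\le(1-\eta)\kappa_K/\ln(d/s)$, take the largest $J$ allowed by (8). Then $N\ge d/288$, and (15) gives $B^*=\Omega(d)$.

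In the second regime, no private shift design improves on the order of bandwidth needed to send the whole update in secret.

## V. Arbitrary Receivers

Bob might do better than to subtract a shift, for instance by amplifying or decoding what he receives. We now drop Assumption 2, which was not used in Lemmas 2–4. The secret message is counted in bits, since an unrestricted receiver could read any amount of information from one real number.

In this section we assume that $T_k(\delta)=T_k(0)$ almost surely for every $k$ and every $s$-sparse $\delta$. This is equivalent to $s$-privacy for deterministic encoders, and also for randomized encoders with $T_k(0)=0$.

**Proposition 4.** Suppose that such encoders pass the $(A,\varepsilon)$ test for some finite $A$, and that $d/s$ exceeds an absolute constant. For $\delta\sim\mathcal N(0,PI)$ and every $k$,
$$\|T_k(\delta)-T_k(0)\|_2\le\Gamma\|\delta\|_2,\qquad\Gamma=\varepsilon\Big(\frac{\ln(d/s)}{\kappa_K}+C\ln\ln\frac ds\Big).\tag{16}$$
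Let Bob observe the seed, any $b$-bit message, and $T_k(\delta)+z$, where $z\sim\mathcal N(0,\sigma^2I)$ is independent noise. If he attains the mean square error $dP\sigma^2/(P+\sigma^2)$ of the unshifted link, then
$$b\ge\frac d2\log_2\frac{1+P/\sigma^2}{1+\Gamma^2P/\sigma^2}.\tag{17}$$

*Proof.* Let $Z=p_k\delta$, whose coordinates have standard deviation $t=p_k\sqrt P$, and let $M=M(Z)$.

We first show that $F$ is nearly linear on $Z$, by a Gaussian analogue of Fourier linearity testing [12]. Take jointly Gaussian copies $Z_1,Z_2,Z_3$ of $Z$ with pairwise correlation $-1/2$ in each coordinate. They sum to zero, so (5) gives
$$\big\|\mathbb E[F(Z_1)+F(Z_2)+F(Z_3)\mid Z_1]\big\|_2\le3\varepsilon\|Z\|_2.$$
By Mehler's formula, this conditional mean multiplies the degree $n$ Hermite component of $F$ by $1+2(-1/2)^n$. The multiplier is at least $3/4$ unless $n=1$, and the degree one component is $MZ$. Hence
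$$\|F(Z)-MZ\|_2\le4\varepsilon\|Z\|_2.\tag{18}$$

Next we bound $|M|$. Take the largest $J$ allowed by (8), so that $d/288\le N\le d/2$, and choose $a$ with $a_J=t$. Let $\phi$ be the $\mathcal N(0,t^2)$ density. Form $Z'$ from $Z$ by an independent Metropolis step at each coordinate. A value $x$ moves to $x\pm t$ with probability $\beta\min\{1,\phi(x\pm t)/\phi(x)\}$, where $\beta\le1/2$, and otherwise stays.

By detailed balance, $Z'$ has the law of $Z$. The two directions are equally likely, and the total probability of a move is $4\beta\Phi(-1/2)$, where $\Phi$ is the standard normal distribution function. Since $2\Phi(-1/2)>1/2$, we can choose $\beta$ so that $V=Z'-Z$ has the law of $V_{N,t}$.

By (5) and (18), $\|F(V)-MV\|_2\le11\varepsilon\|Z\|_2$. Then (7) gives $|M(V)-M|\le11\sqrt{288}\,\varepsilon$. The map $F$ vanishes on $s$-sparse vectors, so Lemmas 3 and 4 yield
$$|M|\le\varepsilon\Big(\frac{\ln(d/s)}{\kappa_K}+C\ln\ln\frac ds\Big).$$

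It remains to pass from $F$ to $S_k$. For $l\ne k$, (4) gives $\|S_k(v)+S_l(-v)\|\le2\varepsilon\|v\|$. Comparison with a third agent gives $\|S_k(v)-S_l(v)\|\le4\varepsilon\|v\|$. Hence $\|S_k(v)+S_l(-v)\|\le6\varepsilon\|v\|$ for all $l$, including $l=k$. Averaging over $l$ gives $\|S_k(v)-F(v)\|\le5\varepsilon\|v\|$. Together with (18) and $\|MZ\|_2=|M|\|Z\|_2$, this proves (16).

Finally, we use the Gaussian rate-distortion and capacity formulas [13]. The stated error requires $\frac d2\log_2(1+P/\sigma^2)$ bits of information about $\delta$. Given the seed, $T_k(0)$ is known, so by (16) the public link supplies at most $\frac d2\log_2(1+\Gamma^2P/\sigma^2)$ bits. The secret message supplies at most $b$ bits. This proves (17). $\blacksquare$

If $\varepsilon\le(1-\eta)\kappa_K/\ln(d/s)$, then $\Gamma\le1-\eta+o(1)$. Proposition 4 then requires $\Omega(d)$ secret bits at every fixed signal-to-noise ratio. The obstruction is therefore not caused by Bob's subtraction rule.

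## VI. Examples

We first show that the coefficient $\sqrt d$ in [3] has the right order for the Max scheme, which subtracts the entry of largest magnitude from every coordinate. Take three agents of equal weight with
$$\delta_k=3e_k-(e_1+e_2+e_3).$$
Bob's step is zero and each update has norm $\sqrt6$. Every agent adds $-2\cdot\mathbf 1$, so Eve's step has norm $2\sqrt d$. Inequality (1) thus needs a tolerance of at least $\sqrt{2d/3}$, whatever the value of $A$. For suitable quadratic losses and noiseless links, these updates recur in every round, and Eve's model diverges while Bob's is stationary.

For $d=10^9$, this tolerance exceeds $25{,}000$. TaperShift attains $\varepsilon=1/2$ by shifting at most $155s$ coordinates, and $\varepsilon=1/4$ by shifting at most $8731s$, in every dimension. The savings are for large models: at $d=60$, the dimension simulated in [3], these bounds allow all coordinates to be shifted. The absolute constants in our converse have not been optimized, so that bound should be read asymptotically.

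## VII. Conclusions

We characterized the trade-off between secret bandwidth and the heterogeneity term in the ModShift convergence guarantee. Hiding all $s$-sparse updates at tolerance $\varepsilon$ costs about as much as sending $se^{\kappa/\varepsilon}$ coordinates and their positions in secret, until this number reaches $d$. A logarithmic taper attains the exponent. Three agents already force exponential growth, and twelve force the constant $\kappa$ to within $10^{-6}$.

Like the guarantee in [3], our bounds concern a single round and all possible updates. They do not cover schemes that use memory to pass the test only in the limit, or tests of statistics other than the size of Eve's step.
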